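# An Integrability Criterion for Saddle Point Optimization with Approximate Minimization Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akimoto, Miyauchi and Maki locate saddle points by moving both variables toward the outputs of two approximate minimization oracles. Their guarantee requires the oracles to become more precise as the interaction between the variables grows. We study when this requirement can be dropped, for bilinear interaction and oracles that keep no state between calls. Fix a strongly convex quadratic in at least three variables. Take a deterministic oracle for it that is Lipschitz, commutes with translations and the point reflection, and has relative error at most $1/100$. Against strongly concave opponents that respond exactly, a convergent learning rate exists for every interaction strength if and only if the oracle's step, as a function of the gradient, is itself a gradient field. In this range of dimension and precision, steepest descent and conjugate gradients fail the criterion unless they are exact. For non-quadratic terms, two fixed-size gradient steps are always safe, and three or more are not. We also give a quadratic on which exact line search diverges for every constant learning rate, although it violates the known precision bound by only a constant factor.

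## 1 Introduction

Robust design problems are often posed as $\min_x\max_y f(x,y)$, where $y$ describes an uncertain environment. Good solvers may exist for each variable separately, and one would like to reuse them. Akimoto, Miyauchi and Maki [2], extending [1], do so with the update

$$x_{t+1}=x_t+\eta(\tilde x_t-x_t),\qquad y_{t+1}=y_t+\eta(\tilde y_t-y_t). \tag{1}$$

Here $\eta>0$ is the learning rate, and $\tilde x_t$ and $\tilde y_t$ approximately minimize $f(\cdot,y_t)$ and $-f(x_t,\cdot)$. Each solver, or *oracle*, must reduce its own optimality gap by a factor $\epsilon$.

**Precision and Interaction.** On a strongly convex–concave quadratic with Hessian blocks $H_{xx},H_{xy},H_{yy}$, the main theorem of [2] gives linear convergence for small $\eta$, provided that

$$\epsilon<1/\beta_G,\qquad \beta_G=1+\|H_{xx}^{-1/2}H_{xy}(-H_{yy})^{-1/2}\|^2. \tag{2}$$

The same theorem shows that $\eta$ must shrink as $\beta_G$ grows. It does not say whether $\epsilon$ must shrink too. A condition on $\epsilon$ alone has to cover adversarial errors, so a particular solver might do much better than (2). We ask which solvers can be run with a fixed budget, however strong the interaction is.

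**Related Works.** With exact oracles, the continuous-time limit of (1) is the best-response dynamics of Hofbauer and Sorin [11]. Exact best responses can cycle when the players' speeds switch on an external schedule [16]. Faster methods for saddle problems modify the subproblems and use gradients [12, 14]. We keep the update (1) fixed.

Integrability is known as a *sufficient* condition in learning in games. Hart and Mas-Colell [9] use it for approachability, and Hofbauer and Sandholm [10] use it for target dynamics in stable games. Both exhibit a particular non-integrable rule that fails. Fox and Shamma [7] explain such convergence results through passivity. Our positive result adapts these Lyapunov arguments to discrete time. Mabrok and Shamma [13] destabilize non-passive rules using payoffs that have dynamics of their own. We know of no earlier converse that turns an arbitrary violation of integrability by a nonlinear rule into a static strongly convex–concave counterexample.

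We obtain cycles by interpolation, as Goujaud, Dieuleveut and Taylor [8] do for first-order minimization. The mechanism behind our cycles resembles the curl forces of Berry and Shukla [3]. Charles and Rush [5] ask when several gradient steps form a gradient field in the starting point. For (1), the relevant variable is instead the linear term of the objective.

**Contributions.** All results concern bilinear interaction and stateless oracles.

Our main result is a general counterexample (Theorem 3.4). Consider any deterministic oracle in dimension at least three whose response is continuous, odd, close to a multiple of the exact response on a quadratic, and not integrable at the origin. There is a bounded class of problems on which no learning rate guarantees convergence, even when the other oracle is exact.

Conversely, oracles with a dissipative potential converge linearly with no relation between precision and interaction (Theorem 3.3). For a quadratic term in at least three variables and deterministic, symmetric, Lipschitz oracles with $\epsilon\le1/100$, the two results give an exact criterion (Corollary 3.5).

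Section 4 applies these results to standard solvers. In particular, Theorem 4.3 shows that (2) is tight up to an absolute constant for ordinary line search.

**Notation.** Norms are Euclidean or spectral. We write $\mathcal F(\mu,L)$ for the $C^2$ functions with $\mu I\preceq\nabla^2g\preceq LI$, where $0<\mu\le L$. The convex conjugate of $g$ is $g^*$. For a sequence, $\Delta X_t=X_{t+1}-X_t$.

## 2 Saddle Point Optimization

### 2.1 Objective Function and Suboptimality Error

We consider

$$f(x,y)=g(x)+x^{\mathrm T}By-h(y),\qquad x\in\mathbb R^m,\ y\in\mathbb R^n, \tag{3}$$

with $g,h\in\mathcal F(\mu,L)$. This form covers every strongly convex–concave quadratic. Progress is measured by the suboptimality error

$$G(x,y)=\max_{y'}f(x,y')-\min_{x'}f(x',y).$$

It lies between $\|\nabla f\|^2/(2L)$ and $\|\nabla f\|^2/(2\mu)$. For (3), the theorem of [2] gives linear convergence when both $\epsilon$ and $\eta$ are at most $c/(1+\|B\|^2)$, where $c$ depends on $\mu$ and $L$.

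### 2.2 Approximate Minimization Oracle

Up to additive constants, which we assume the solver ignores, the oracle for $x$ only meets the functions $\ell_p=g-\langle p,\cdot\rangle$ with $p=-By$. The oracle for $y$ meets $h-\langle B^{\mathrm T}x,\cdot\rangle$.

**Definition 2.1 (Response).** An oracle on $g$ receives $\ell_p$ and a point $x$, and returns $x+\tilde u$. The step $\tilde u$ may be random, but its law given the past depends only on $(x,p)$. The *response* is $u(x,p)=\mathbb E\tilde u$. The oracle has *precision* $\epsilon$ if, for all $x$ and $p$,

$$\mathbb E\,\ell_p(x+\tilde u)-\min\ell_p\le\epsilon\,(\ell_p(x)-\min\ell_p).$$

It is *integrable* if $u(x,\cdot)$ is a gradient field for every $x$.

Let $g(x)=\frac12x^{\mathrm T}Ax$. A solver that commutes with translations and with $x\mapsto-x$ has a response $u(x,p)=U(p-Ax)$ with $U$ odd. We call an oracle with such a response *symmetric*.

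**Definition 2.2 (Tolerance).** A deterministic oracle on $g$ is *tolerant* if, for all $0<\mu\le L$ and $\bar b>0$, there is an $\eta>0$ with the following property. For every $h\in\mathcal F(\mu,L)$ and every $B$ with $\|B\|\le\bar b$, the update (1) with an exact oracle for $y$ converges to the saddle point of (3) from every initial point.

Thus the learning rate may depend on the interaction strength, but the solver may not.

## 3 Analysis of Oracle-based Saddle Point Optimization

All proofs are given in Appendix A.

### 3.1 Sufficient Condition

**Definition 3.1 (Dissipative Potential).** A function $S(x,p)$ is a *dissipative potential* of an oracle on $g$ if there are $c,C>0$ such that the following hold for all $x$, $p$ and $\eta\in(0,1]$, with $r=p-\nabla g(x)$:

1. $c\|r\|^2\le S(x,p)\le C\|r\|^2$ and $\mathbb E\|\tilde u\|^2\le C\|r\|^2$;
2. $\nabla_pS=u$, and $u$ is $C$-Lipschitz in $(x,p)$;
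3. $\mathbb E\,S(x+\eta\tilde u,p)\le S(x,p)-(c\eta-C\eta^2)\|r\|^2$.

**Proposition 3.2.** *An oracle on $g\in\mathcal F(\mu,L)$ has a dissipative potential in each of the following cases.*

*(a) It has precision $\epsilon<1$ and its expected output is the exact minimizer. The constants then depend only on $\mu$ and $L$.*

*(b) It has precision $\epsilon<1$, $g(x)=\frac12x^{\mathrm T}Ax$, and $u(x,p)=U(p-Ax)$ for a Lipschitz gradient field $U$.*

*(c) It takes one or two gradient steps of fixed size $\gamma\in(0,1/L]$.*

**Theorem 3.3.** *Suppose that both oracles for (3) have dissipative potentials. There are $c_1,C_1>0$, depending only on $\mu$, $L$ and the constants of the potentials, such that for every $B$ and every $0<\eta\le c_1/(1+\|B\|^2)$,*

$$\mathbb E\,G(x_t,y_t)\le C_1(1-c_1\eta)^t\,G(x_0,y_0).$$

**Linear Convergence.** The number of oracle calls depends on $\|B\|$ as in [2], but the work per call can stay fixed. For example, one exact line search in a uniformly random direction $\xi$ has $U(r)=\mathbb E[\xi\xi^{\mathrm T}/\xi^{\mathrm T}A\xi]\,r$ on a quadratic. This matrix is symmetric and positive definite, so case (b) applies, even though a single call may make almost no progress.

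### 3.2 Necessary Condition

A *near-circle of radius $R$* is a $C^2$ curve $\rho:\mathbb R\to\mathbb R^m$ with $\rho(s+\pi)=-\rho(s)$ that satisfies

$$\max_s\|\rho^{(j)}(s)/R-o^{(j)}(s)\|<10^{-3}\qquad(j=0,1,2)$$

for some circle $o(s)=e_1\cos s+e_2\sin s$ with orthonormal $e_1,e_2$. The *circulation* of a field $U$ along $\rho$ is $\Gamma(\rho)=\int_0^{2\pi}\langle U(\rho),\rho'\rangle\,ds$.

**Theorem 3.4.** *Let $m\ge3$. Suppose that a deterministic oracle on $g$ has a continuous response with $u(-x,-p)=-u(x,p)$ and*

$$\|u(x,p)-\nu p\|\le\tfrac{\nu}{10}\|p\|+K\|x\| \tag{4}$$

*for some $\nu,K>0$. If $u(0,\cdot)$ is not a gradient field, there is a $\bar b$ with the following property.*

*For every $\eta>0$, there are $0<b\le\bar b$ and a smooth $h\in\mathcal F(1/2,10)$ on $\mathbb R^m$ such that (1), with $B=bI$ and an exact oracle for $y$, has a non-constant periodic orbit or an unbounded orbit.*

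*Suppose further that $\nu=1$, that $u$ is $\Lambda$-Lipschitz with $\Lambda\ge\max(1,K)$, and that $u(0,\cdot)$ has $|\Gamma(\rho)|\ge\Gamma_0\in(0,1]$ on a near-circle of radius one. Then $\bar b=O(\Lambda^2/\Gamma_0^2)$.*

The function $h$ depends on $\eta$, but its Hessian bounds and $\bar b$ do not. The failure therefore persists at learning rates far below the stability limit for exact oracles.

**Corollary 3.5.** *Let $m\ge3$ and $g(x)=\frac12x^{\mathrm T}Ax$ with $A\succ0$. Consider a deterministic symmetric oracle with continuous response and precision $\epsilon\le1/100$. If it is tolerant, it is integrable. If its response is Lipschitz, the converse also holds.*

**Interpretation.** Under strong interaction, the gradient seen by each solver rotates quickly. The damping in (1) removes little energy per revolution. A non-integrable response can add a fixed amount per revolution, and reducing $\eta$ does not change this balance.

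## 4 Application to Standard Solvers

### 4.1 Steepest Descent and Conjugate Gradients

**Corollary 4.1.** *Let $m\ge3$ and $g(x)=\frac12x^{\mathrm T}Ax$ with $A\succ0$. Let the oracle take $k$ steps of conjugate gradients, or of steepest descent with exact line search, and suppose that it has precision $1/100$. Then it is tolerant only if it is exact.*

*For steepest descent, if $A$ is not a multiple of $I$, the failure in Theorem 3.4 occurs with $B=bA^{1/2}$ and $\|B\|\le C_A^{\,k}$, where $C_A$ depends only on $A$.*

By the Kantorovich inequality, both solvers have precision $((\kappa-1)/(\kappa+1))^{2k}$, where $\kappa$ is the condition number of $A$. The precision hypothesis thus holds for every $A$ once $k$ is large, and for every $k$ if $\kappa\le1.2$.

**Runtime Bound.** Fix $A$ that is not a multiple of $I$, and consider budgets $k$ that reach precision $1/100$. To handle all $h\in\mathcal F(1/2,10)$ and $\|B\|\le\bar b$, steepest descent needs $k=\Omega(\log\bar b)$ steps per call. By [2], $O(\log\bar b)$ steps suffice.

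### 4.2 Gradient Steps of Fixed Size

**Corollary 4.2.** *Let $m\ge3$, $0<\mu<1$ and $0<\gamma\le1$. The oracle that takes $k\ge1$ gradient steps of size $\gamma$ is tolerant on every $g\in\mathcal F(\mu,1)$ if and only if $k\le2$.*

### 4.3 A Convex–Concave Quadratic Function

The cycles of Theorem 3.4 need not attract nearby orbits. The next example uses a single function and fails on an open set of initial points.

**Theorem 4.3.** *There is an absolute constant $C$ such that the following holds for $0<\delta\le1/C$ and $b\ge C/\delta$. Let $Z=\operatorname{diag}(1,-1)$ and*

$$f(x,y)=\tfrac12x^{\mathrm T}(I+\delta Z)x+b\,x^{\mathrm T}\big(I+\tfrac{\delta}{12}Z\big)y-\tfrac12\|y\|^2 .$$

*Let each oracle perform one exact line search along the negative gradient of its objective. From a nonempty open cone of initial points, $\|(x_t,y_t)\|\to\infty$ for every constant $\eta>0$. The same holds for every sequence $0<\eta_t\le1/(Cb)$ with $\sum_t\eta_t=\infty$.*

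**Tightness.** The two oracles have precisions $\delta^2$ and $0$. At $b=C/\delta$ we have $\epsilon\beta_G=O(1)$, so (2) cannot be relaxed by more than a constant factor for this solver. On the same function, line search in a random direction converges in expectation for every $b$ and small $\eta$, by Theorem 3.3.

## 5 Conclusion

For the oracles of Corollary 3.5, integrability decides whether the precision requirement of [2] can be removed. A more precise solver need not be safer. A third gradient step, or an exact line search in place of a fixed step, can destroy the convergence guarantee.

Several cases remain open. We have not proved the general criterion for $m=2$ or for $1/100<\epsilon<1$, and Theorem 3.3 assumes bilinear interaction. The negative results concern (1) with deterministic stateless oracles. They do not cover the implementations in [2], which reuse earlier outputs and, for CMA-ES, strategy parameters.

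## A Proofs

### A.1 Proof of Proposition 3.2

In (a) and (b), precision and strong convexity give $\mathbb E\|\tilde u\|^2=O(\|r\|^2)$.

**(a)** Take $S=g(x)-\langle p,x\rangle+g^*(p)$, which lies between $\|r\|^2/(2L)$ and $\|r\|^2/(2\mu)$. Then $\nabla_pS=\nabla g^*(p)-x=u$, which is Lipschitz. Also $\nabla_xS=-r$ and $\langle r,u\rangle\ge\|r\|^2/L$. Since $S$ is $L$-smooth in $x$, condition 3 follows.

**(b)** Write $U=\nabla\Sigma$ with $\Sigma(0)=0$, and take $S=\Sigma(p-Ax)$. Jensen's inequality gives

$$\|A^{1/2}U(r)-A^{-1/2}r\|\le\sqrt\epsilon\,\|A^{-1/2}r\|. \tag{5}$$

Hence $\Sigma(r)=\int_0^1\langle r,U(sr)\rangle ds$ lies between $\frac12(1\pm\sqrt\epsilon)\,r^{\mathrm T}A^{-1}r$. As $U$ is Lipschitz,

$$\mathbb E\,\Sigma(r-\eta A\tilde u)\le\Sigma(r)-\eta\,u^{\mathrm T}Au+O(\eta^2\|r\|^2).$$

By (5), $u^{\mathrm T}Au\ge(1-\sqrt\epsilon)^2r^{\mathrm T}A^{-1}r$, which gives condition 3.

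**(c)** The response is Lipschitz and $\|u\|\le2\gamma\|r\|$. For one step, take $S=\frac\gamma2\|r\|^2$. Moving to $x+\eta\gamma r$ replaces $r$ by $(I-\eta\gamma H)r$, where $H$ is an average of Hessians of $g$. All three conditions follow.

For two steps, let $x_1=x+\gamma r$, $r_1=p-\nabla g(x_1)$ and $w=r+r_1$, so that $u=\gamma w$. Take $S=\ell_p(x)-\ell_p(x_1)$. Then $\frac\gamma2\|r\|^2\le S\le\gamma\|r\|^2$ and

$$\nabla_pS=(x_1-x)+\gamma r_1=u.$$

We have $r_1=Mr$ for a symmetric $M$ with $0\preceq M\preceq I$. Therefore

$$\|w\|\ge\|r\|,\qquad\langle r,w\rangle\ge\tfrac12\|w\|^2,\qquad\|r_1\|\le\tfrac12\|w\|.$$

Moving $x$ by $\eta u$ moves $x_1$ by $\eta M'u$, where $\|M'\|\le1-\gamma\mu$. By smoothness at $x$ and convexity at $x_1$, the change in $S$ is at most

$$-\eta\langle r,u\rangle+\tfrac L2\eta^2\|u\|^2+\eta\langle r_1,M'u\rangle\le-\tfrac{\gamma^2}{2}(\mu\eta-L\eta^2)\|w\|^2 .$$

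Since $\|r\|\le\|w\|\le2\|r\|$, condition 3 holds. ∎

### A.2 Proof of Theorem 3.3

Let $S$ and $S'$ be the two potentials, with common constants $c,C$. Let $\tilde u,\tilde v$ be the steps and $u,v$ their means. Put $p=-By$, $p'=B^{\mathrm T}x$ and $V=S(x,p)+S'(y,p')$. Condition 1 gives $c\|\nabla f\|^2\le V\le C\|\nabla f\|^2$.

In one iteration, $\Delta x=\eta\tilde u$ and $\Delta p=-\eta B\tilde v$. By condition 2,

$$S(x+\Delta x,p+\Delta p)\le S(x+\Delta x,p)-\eta\,u^{\mathrm T}B\tilde v+C(\|\Delta x\|+\|\Delta p\|)\|\Delta p\|.$$

The corresponding bound for $S'$ has the linear term $+\eta\,\tilde u^{\mathrm T}Bv$. The two linear terms cancel in conditional expectation. Conditions 1 and 3 now give

$$\mathbb E[V_{t+1}\mid x_t,y_t]\le V_t-\big(c\eta-C'\eta^2(1+\|B\|^2)\big)\|\nabla f(x_t,y_t)\|^2,$$

where $C'$ depends only on $C$. For small $c_1$, the right-hand side is at most $(1-c\eta/(2C))V_t$. Finally, $V$ and $G$ are comparable with constants independent of $B$. ∎

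### A.3 Proof of Theorem 3.4

We first show that near-circles detect every failure of integrability.

**Lemma A.1.** *Let $m\ge2$. A continuous odd field $U$ on $\mathbb R^m$ with zero circulation along every near-circle is a gradient field.*

*Proof.* Fix $z\ne0$ and a unit vector $e\perp z$, and let $\rho(s)=z\cos s+\|z\|e\sin s$. Fix a smooth cutoff $\chi$ supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$.

Let $\|a\|\le c\|z\|$ for a small absolute constant $c$, and let $\xi$ be $C^2$-small and supported in $(-\frac12,\frac12)$. The curves $\rho+\chi a$ and $\rho+\chi a+\xi$ on $[-\frac\pi2,\frac\pi2]$ extend antiperiodically to near-circles. Since $U$ is odd, both halves of such a curve contribute equally to its circulation. Hence the line integrals of $U$ along $\rho+a$ and $\rho+a+\xi$, over $[-\frac12,\frac12]$, agree.

Average over $a$ with a smooth mollifier of radius $\varsigma\le c\|z\|$. The mollified field $U_\varsigma$ has equal integrals along $\rho$ and $\rho+\xi$. If $J$ is its Jacobian, the first variation in $\xi$ gives $\int\xi^{\mathrm T}(J^{\mathrm T}-J)\rho'\,ds=0$. Thus $(J^{\mathrm T}-J)(z)\,e=0$ for every $e\perp z$. A skew-symmetric matrix of rank at most one is zero, so $J(z)$ is symmetric whenever $\|z\|\ge\varsigma/c$.

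By Stokes' theorem and the limit $\varsigma\to0$, the circulation of $U$ vanishes around every solid triangle that avoids the origin. Divide any other nondegenerate triangle into $j^2$ congruent ones. At most six of them contain the origin, and they contribute $O(1/j)$. So the circulation vanishes around every triangle, and $z\mapsto\int_0^1\langle U(sz),z\rangle ds$ is a potential. ∎

Next we use the extension theorem of Wells [15]. Let $M>0$, and let $(X_t,\psi_t,Y_t)\in\mathbb R^m\times\mathbb R\times\mathbb R^m$ be finitely many triples. Suppose that, for all $s$ and $t$,

$$\Big|\psi_t-\psi_s-\tfrac12\langle Y_s+Y_t,X_t-X_s\rangle\Big|\le\frac M4\|X_t-X_s\|^2-\frac{\|Y_t-Y_s\|^2}{4M}. \tag{6}$$

Then some $\psi:\mathbb R^m\to\mathbb R$ with $M$-Lipschitz gradient satisfies $\psi(X_t)=\psi_t$ and $\nabla\psi(X_t)=Y_t$.

**Lemma A.2.** *Let $N$ be even, $\tau=2\pi/N$, and let $o$ be a unit circle as in Section 3.2. Suppose that $N$-periodic sequences $X_t,Q_t$ satisfy*

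$$\|\Delta X_t-\tau o(t\tau)\|\le0.102\,\tau,\qquad\|\Delta Q_t-\tau o(t\tau)\|\le0.002\,\tau, \tag{7}$$

*and $\sum_{t=0}^{N-1}\langle Q_t+Q_{t+1},\Delta X_t\rangle=0$. Then $Q_t=\nabla\Phi(X_t)$ for a smooth $\Phi\in\mathcal F(0.1,1.9)$.*

*Proof.* Let $Y_t=Q_t-X_t$, so that $\|\Delta Y_t\|\le0.104\tau$. Define $\psi_t$ by $\psi_0=0$ and $\Delta\psi_t=\frac12\langle Y_t+Y_{t+1},\Delta X_t\rangle$. This sequence is $N$-periodic by the hypothesis, because $\sum_t\langle X_t+X_{t+1},\Delta X_t\rangle$ telescopes to zero.

Every pair of distinct indices modulo $N$ has representatives with $j=t-s\in[1,N/2]$. For these,

$$\Big\|\tau\sum_{i=s}^{t-1}o(i\tau)\Big\|=\tau\,\frac{\sin(j\tau/2)}{\sin(\tau/2)}\ge\frac2\pi\,j\tau .$$

Hence $d=\|X_t-X_s\|\ge0.53\,j\tau$ and $\|Y_t-Y_s\|\le0.2\,d$. The left-hand side of (6) equals

$$\Big|\sum_{i=s}^{t-1}\tfrac12\big\langle(Y_i-Y_s)-(Y_t-Y_{i+1}),\Delta X_i\big\rangle\Big|\le0.052\cdot1.102\,(j\tau)^2\le0.21\,d^2 .$$

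For $M=0.89$, the right-hand side of (6) is at least $0.211\,d^2$. This gives an extension $\psi$.

Mollify $\psi$. Its Hessian norm stays at most $0.89$, and its gradient errors at the points $X_t$ tend to zero with the mollification radius. Cancel these errors by adding affine functions multiplied by fixed cutoffs with disjoint supports. For a small radius, the resulting Hessian norm is at most $0.9$. Adding $\frac12\|X\|^2$ gives $\Phi$. ∎

*Proof of the theorem.*

**Step 1: The opponent.** Given $b>0$ and a smooth $\phi\in\mathcal F(0.1b^2,1.9b^2)$, define $h$ by $h^*(w)=\phi(w/b)$. Then $h$ is smooth and belongs to $\mathcal F(1/2,10)$. With $B=bI$, the exact oracle returns $\nabla\phi(x)/b$. In terms of $p=-by$, the update (1) becomes

$$\Delta x_t=\eta\,u(x_t,p_t),\qquad\Delta p_t=-\eta\,(p_t+\nabla\phi(x_t)). \tag{8}$$

For small $\eta$, we will choose a periodic orbit first and then find $\phi$.

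**Step 2: A family of loops.** By Lemma A.1, $u(0,\cdot)$ has nonzero circulation along a near-circle $\rho_0$. Orient it so that $\Gamma(\rho_0)<0$. We may assume that its radius $R$ is one. Indeed, replacing $u$ by $u(Rx,Rp)/R$ preserves the hypotheses, and replacing $\phi$ by $R^2\phi(\cdot/R)$ at the end undoes the change.

Join $\rho_0$ to its reversal $\rho_1(s)=\rho_0(-s)$ by a continuous family $\rho_a$, $a\in[0,1]$, of near-circles of radius one. To do so, move linearly to the reference circle, turn $e_2$ into $-e_2$ within $e_1^\perp$, and move linearly to $\rho_1$. The turn uses $m\ge3$. Note that $\Gamma(\rho_1)=-\Gamma(\rho_0)>0$.

**Step 3: Candidate orbits.** Let $N$ be even, $\tau=2\pi/N$ and $\lambda=\eta/\tau$. Suppose that $\lambda,\tau\le\lambda_0$, where $\lambda_0$ is a small constant independent of $\eta$. For $a\in[0,1]$ and $\|X_0\|\le3$, define

$$p_t=\rho_a(t\tau),\qquad Q_t=-\frac{\Delta p_t}{\tau}-\lambda p_t,\qquad\Delta X_t=\frac\tau\nu\,u(\nu\lambda X_t,p_t), \tag{9}$$

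the last for $0\le t<N/2$. Let $o$ be the reference circle of $\rho_a$. As long as $\|X_t\|\le7$, inequality (4) gives

$$\|\Delta X_t-\tau o(t\tau)\|\le(0.001+0.1001+7K\lambda)\tau\le0.102\,\tau$$

for small $\lambda_0$. Since $3+1.102\pi<7$, this holds for all $t<N/2$ by induction.

The quotient $(p_{t+2}-2p_{t+1}+p_t)/\tau^2$ is an average of $\rho_a''$ over $[t\tau,(t+2)\tau]$, and $o''=-o$. Thus, for small $\lambda_0$,

$$\|\Delta Q_t-\tau o(t\tau)\|\le(0.001+2\tau+2\lambda)\tau\le0.002\,\tau .$$

**Step 4: Closing the orbit.** Define the continuous function

$$W(a,X_0)=\sum_{t=0}^{N/2-1}\tfrac12\langle Q_t+Q_{t+1},\Delta X_t\rangle .$$

The response is uniformly continuous on compact sets. So, for $a\in\{0,1\}$ and uniformly in $X_0$,

$$W(a,X_0)\to-\frac1\nu\int_0^\pi\langle\rho_a',u(0,\rho_a)\rangle\,ds=-\frac{\Gamma(\rho_a)}{2\nu}\qquad\text{as }(\lambda,\tau)\to(0,0). \tag{10}$$

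Fix $\lambda_0$ so small that $W(0,\cdot)>0>W(1,\cdot)$. The map

$$(a,X_0)\mapsto\Big(\min\{1,\max\{0,a+W\}\},\ \tfrac12(X_0-X_{N/2})\Big)$$

sends $[0,1]\times\{\|X_0\|\le3\}$ continuously into itself. By Brouwer's theorem it has a fixed point. The signs of $W$ exclude $a=0$ and $a=1$. At the fixed point, therefore, $W=0$ and $X_{N/2}=-X_0$.

Extend the sequence by $X_{t+N/2}=-X_t$. Because $u$ is odd, (7) and (9) hold for all $t$. The sum in Lemma A.2 equals $4W=0$, so the lemma gives $\Phi$. Set

$$x_t=\nu\lambda X_t,\qquad\phi(x)=\nu\,\Phi\big(x/(\nu\lambda)\big),\qquad b=1/(\lambda\sqrt\nu).$$

Then $\phi\in\mathcal F(0.1b^2,1.9b^2)$ and $\nabla\phi(x_t)=Q_t/\lambda=-\Delta p_t/\eta-p_t$. Hence $(x_t,p_t)$ is a non-constant periodic solution of (8).

**Step 5: All learning rates.** Let $\eta_0=\lambda_0^2/2$. If $\eta\le\eta_0$, some even $N$ has $\lambda=\eta N/(2\pi)\in[\lambda_0/2,\lambda_0]$, and then $\tau=\eta/\lambda\le\lambda_0$. Steps 3 and 4 apply, with $b\le2/(\lambda_0\sqrt\nu)$.

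If $\eta>\eta_0$, take $h=\frac12\|y\|^2$ and the norm $|z|^2=\|x\|^2+\nu\|y\|^2$ for $z=(x,y)$. The increment of $z$ is $\eta b(-\nu y,x)$, which has norm $\eta b\sqrt\nu\,|z|$, plus a remainder. By (4), the remainder has norm at most $\eta(b\sqrt\nu/10+K+1)|z|$. Therefore

$$|z_{t+1}|\ge\big(\eta(0.9\,b\sqrt\nu-K-1)-1\big)|z_t|\ge2|z_t|$$

for $b=(K+1+3/\eta_0)/(0.9\sqrt\nu)$. Let $\bar b$ be the larger of the two bounds on $b$.

Under the additional assumptions of the theorem, the error in (10) is $O(\Lambda(\lambda+\tau))$. All requirements on $\lambda_0$ then hold for $\lambda_0=c\,\Gamma_0/\Lambda$ with an absolute constant $c$. This gives $\bar b=O(\Lambda^2/\Gamma_0^2)$. ∎

### A.4 Proof of Corollary 3.5

If $U$ is a Lipschitz gradient field, tolerance follows from Theorem 3.3, using Proposition 3.2(b) for $x$ and 3.2(a) for $y$.

Suppose that $U$ is not a gradient field. In the coordinates $A^{1/2}x$ and $A^{-1/2}p$, the Hessian of $g$ is $I$ and the response is $\hat U(p-x)$, where $\hat U(r)=A^{1/2}U(A^{1/2}r)$. The update (1) keeps its form, and $\hat U$ is not a gradient field. By (5), $\|\hat U(r)-r\|\le\|r\|/10$, so (4) holds with $\nu=1$ and $K=1.1$. Theorem 3.4 applies and gives $B=bA^{1/2}$ in the original coordinates. ∎

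### A.5 Proof of Corollary 4.1

For both solvers, $U$ is odd and positively homogeneous of degree one. It is a gradient field exactly when the error $e(r)=A^{-1}r-U(r)$ is one.

**Conjugate gradients.** We have $e(r)=A^{-1}P_r(A)r$, where $P_r$ minimizes

$$\mathcal E(P,r)=\tfrac12r^{\mathrm T}A^{-1}P(A)^2r$$

over polynomials of degree at most $k$ with $P(0)=1$. The residual $P_r(A)r$ is orthogonal to the Krylov space, which contains $r$ and $U(r)$.

Where this space has dimension $k$, it varies continuously with $r$, and so does $U$. At any other $r$ the solver is exact, and $\mathcal E(P_{r'},r')\le\mathcal E(P_r,r')\to0$ as $r'\to r$. Thus $U$ is continuous.

Suppose that the oracle is tolerant. By Corollary 3.5, $e$ is a gradient field. By homogeneity and orthogonality, its potential is

$$\tfrac12\langle r,e(r)\rangle=\tfrac12e(r)^{\mathrm T}Ae(r)=\min_P\mathcal E(P,r).$$

The quadratic $\mathcal E(P_r,\cdot)$ touches this potential from above at $r$, so their gradients agree there. This means $P_r(A)^2r=P_r(A)r$. Consequently $\|P_r(A)r\|^2=\langle r,P_r(A)r\rangle=0$, and the solver is exact.

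**Steepest descent.** If $A$ is a multiple of $I$, the solver is exact. Otherwise we verify the quantitative assumptions of Theorem 3.4. Below, $C\ge2$ denotes constants that depend only on $A$.

One step maps the residual $r$ to $(I-\alpha(r)A)r$, where $\alpha(r)=\|r\|^2/r^{\mathrm T}Ar$. This map is homogeneous and smooth away from zero, hence Lipschitz. So $U$ is $C^k$-Lipschitz.

Restrict to the plane of two eigenvectors with eigenvalues $a_1<a_2$. Write $A^{-1/2}r=\varrho(\cos s,\sin s)$. Successive residuals are orthogonal, so two steps multiply $r$ by the scalar

$$\chi(s)=(1-a_1\alpha(r))(1-a_1\alpha(r^\perp)).$$

This function is smooth and $\pi$-periodic. It vanishes on the axes and is positive elsewhere. After $k$ steps, coordinate $i$ of the residual has been multiplied by $\pi_i=\chi^j$ if $k=2j$, and by $\pi_i=\chi^j(1-a_i\alpha(r))$ if $k=2j+1$. Therefore

$$\langle e,dr\rangle=\Sigma\,d(\varrho^2)+\varrho^2T\,ds,$$

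where $\Sigma=\frac12(\pi_1\cos^2s+\pi_2\sin^2s)$ and $T=(\pi_2-\pi_1)\sin s\cos s$. The circulation of $e$ along a closed curve $\varrho=\varrho(s)$ is $\int_0^{2\pi}\varrho^2D\,ds$, where $D=T-\Sigma'$.

We have $\Sigma(0)=\Sigma(\pi/2)=0$. For even $k$, $T=0$ and $\Sigma(\pi/4)\ge C^{-k}$. For odd $k$, $\pi_2-\pi_1=-\chi^j\alpha(r)(a_2-a_1)$, so $\int_0^{\pi/2}D=\int_0^{\pi/2}T\le-C^{-k}$. In both cases $\max|D|\ge C^{-k}$. Also $|D'|\le C^k$.

Hence $D$ has constant sign and $|D|\ge C^{-k}/2$ on an interval of length $w=C^{-2k}$. Let $\varphi$ be a standard smooth bump on this interval, repeated with period $\pi$, whose height is a small constant times $w^2$. In the coordinates of Section A.4, the curves $\varrho^2=1$ and $\varrho^2=1+\varphi$ are near-circles. Their circulations differ by at least a constant times $w^3C^{-k}$. One of them therefore provides $\Gamma_0\ge C^{-k}$, after enlarging $C$. Theorem 3.4 now gives the claim. ∎

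### A.6 Proof of Corollary 4.2

For $k\le2$, apply Proposition 3.2 and Theorem 3.3.

Let $k\ge3$. For small $\delta>0$, put $A=\operatorname{diag}(1-2\delta,1-3\delta,\dots,1-3\delta)$, and let $e_1,e_2$ be the first two coordinate vectors. Gradient descent on $\frac12x^{\mathrm T}Ax-\langle e_1,x\rangle$ from $\xi_0=0$ visits strictly increasing multiples $\xi_j$ of $e_1$, with $\xi_1=\gamma e_1$.

Choose a smooth even $\psi$ supported in small balls around $\pm\xi_1$ that contain no other $\xi_j$. Let it equal $\varsigma(x_1-\gamma)x_2$ near $\xi_1$, with $\varsigma>0$ so small that $\|\nabla^2\psi\|\le\delta$. Then $g=\frac12x^{\mathrm T}Ax+\psi$ is even and belongs to $\mathcal F(1-4\delta,1)\subseteq\mathcal F(\mu,1)$.

The response is smooth and odd. Let $\nu=1-(1-\gamma)^k$. Since $\|\nabla g(x)-x\|\le4\delta\|x\|$, induction over the steps gives

$$\|u(x,p)-\nu(p-x)\|\le C_k\delta(\|p\|+\|x\|).$$

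So (4) holds for small $\delta$.

Because $\nabla\psi(\xi_j)=0$ for all $j$, the path from $x=0$ with $p=e_1$ is unchanged by $\psi$. Its Jacobians with respect to $p$ satisfy $J_0=0$ and $J_{j+1}=(I-\gamma\nabla^2g(\xi_j))J_j+\gamma I$. Hence

$$J_k=\gamma\sum_{j<k}(I-\gamma A)^j-\gamma^2\varsigma\,(I-\gamma A)^{k-2}(e_1e_2^{\mathrm T}+e_2e_1^{\mathrm T}).$$

For $k\ge3$ this matrix is not symmetric. Thus $u(0,\cdot)$ is not a gradient field, and Theorem 3.4 applies. ∎

### A.7 Proof of Theorem 4.3

We combine first-order averaging [4] with a Chetaev function [6]. All constants are absolute.

**Normal form.** Let $A=I+\delta Z$, $D=I+\delta Z/12$, $X=Dx$ and $\tau=\eta b$. The oracle for $y$ is exact. The oracle for $x$ has $U(r)=r\|r\|^2/r^{\mathrm T}Ar$, which is Lipschitz uniformly for small $\delta$. The update is

$$X^+=X-\tau DU(Dy+Ax/b),\qquad y^+=y+\tau(X-y/b).$$

Identify $\mathbb R^2$ with $\mathbb C$, so that $Zy=\bar y$. Expansion in $\delta$ gives $DU(Dy)=y-\delta E(y)+O(\delta^2|y|)$, where $E(0)=0$ and

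$$E(y)=\frac{y^{\mathrm T}Zy}{|y|^2}\,y-\frac16Zy=\frac12\Big(\frac{y^2}{\bar y}+\frac23\bar y\Big).$$

Put $z_1=(y-iX)/2$ and $z_2=(\bar X+i\bar y)/2$. This real-linear change of variables is invertible, and $y=z_1+i\bar z_2$. For $z=(z_1,z_2)$ we obtain

$$z^+=z+\tau\big(iz+\delta P(z)+R\big),\qquad P=\big(-\tfrac i2E(y),\ \tfrac12\overline{E(y)}\big), \tag{11}$$

with $\|R\|=O(\delta^2+1/b)\|z\|$. The field $P$ is positively homogeneous, and it is smooth where $|z_2|<|z_1|$.

**The averaged field.** Let $P^{\mathrm{av}}(z)=\frac1{2\pi}\int_0^{2\pi}e^{-is}P(e^{is}z)\,ds$. It commutes with multiplication by complex scalars, so it suffices to evaluate it at $z=(1,\zeta)$ with $|\zeta|<1$.

Put $w=i\bar\zeta$ and $\xi=e^{2is}$. At $e^{is}z$ we have $y=e^{is}+we^{-is}$ and

$$\frac y{\bar y}=\frac{\xi+w}{1+\bar w\xi}=w+(1-|w|^2)\xi+\cdots,$$

a power series that converges for $|\xi|\le1$. The averages of $e^{-is}y^2/\bar y$ and $e^{is}y^2/\bar y$ are therefore $w(2-|w|^2)$ and $w^2$. The averages of $e^{-is}\bar y$ and $e^{is}\bar y$ are $\bar w$ and $1$. Consequently,

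$$P_1^{\mathrm{av}}=\tfrac14\big(\bar\zeta(2-|\zeta|^2)-\tfrac23\zeta\big),\qquad P_2^{\mathrm{av}}=\tfrac14\big(\tfrac23-\zeta^2\big).$$

Along $\dot z=P^{\mathrm{av}}(z)$, the ratio $\zeta=z_2/z_1$ obeys

$$\dot\zeta=\tfrac14\big(\tfrac23-\tfrac13\zeta^2-|\zeta|^2(2-|\zeta|^2)\big).$$

This field vanishes at $\zeta_0=1/\sqrt3$. Its real Jacobian there is $\operatorname{diag}(-5\zeta_0/6,-\zeta_0/6)$, while $\dot z_1/z_1=\zeta_0/4>0$.

**An invariant cone.** For a small fixed $\varrho>0$, define the Hermitian form

$$V(z)=\varrho^2|z_1|^2-|z_2-\zeta_0z_1|^2=|z_1|^2(\varrho^2-|\zeta-\zeta_0|^2).$$

Its derivative along $P^{\mathrm{av}}$ is

$$\Pi^{\mathrm{av}}=2|z_1|^2\Big[\operatorname{Re}(\dot z_1/z_1)\,(\varrho^2-|\zeta-\zeta_0|^2)-\operatorname{Re}\big(\overline{(\zeta-\zeta_0)}\,\dot\zeta\big)\Big].$$

Where $V\ge0$ and $z\ne0$, both contributions are nonnegative, and they do not vanish together. By compactness there is a $c>0$ such that $|z_2|<|z_1|$ and $\Pi^{\mathrm{av}}\ge c\|z\|^2$ on the cone $\mathcal C=\{z\ne0:V\ge-c\|z\|^2\}$.

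Let $\Pi$ be the derivative of $V$ along $P$. Since $V(e^{is}z)=V(z)$, the average of $\Pi(e^{is}z)$ over $s$ is $\Pi^{\mathrm{av}}(z)$. Define

$$V_1(z)=\frac1{2\pi}\int_0^{2\pi}s\,\Pi(e^{is}z)\,ds,\qquad W=V-\delta V_1 .$$

The function $V_1$ is homogeneous of degree two and has bounded second derivatives on $\mathcal C$. Integration by parts shows that its derivative along $iz$ is $\Pi-\Pi^{\mathrm{av}}$.

Let $\mathcal K=\{z\in\mathcal C:W(z)>0\}$. On $\mathcal K$ we have $V\ge-O(\delta)\|z\|^2$. For small $\delta$, $\mathcal K$ is therefore a nonempty open cone. For small $\tau$, the segment from $z\in\mathcal K$ to $z^+$ stays in $\mathcal C$. Using (11), $V(iz)=V(z)$ and $1/b\le\delta$, we obtain

$$V(z^+)=(1+\tau^2)V+\tau\delta\Pi+O\big(\tau\delta^2+\tau/b+\tau^2\delta\big)\|z\|^2,$$

$$V_1(z^+)=V_1+\tau(\Pi-\Pi^{\mathrm{av}})+O(\tau\delta+\tau^2)\|z\|^2 .$$

The terms in $\Pi$ cancel in $W$, which leaves

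$$W(z^+)-W(z)\ge\tau\delta\Big(c-O\big(\delta+\tau+\tfrac1{b\delta}\big)\Big)\|z\|^2 .$$

Fix a small $\tau_0$ and take $C\ge1/\tau_0$ large. For $\tau\le\tau_0$ we get $W(z^+)\ge(1+c'\tau\delta)W(z)$ with $c'>0$. Thus $\mathcal K$ is invariant, and $\|z_t\|\to\infty$ whenever $\eta_tb\le\tau_0$ and $\sum_t\eta_t=\infty$.

**Large learning rates.** For constant $\tau>\tau_0$, (11) gives

$$\|z^+\|\ge\big(\sqrt{1+\tau^2}-O(\tau\delta)\big)\|z\|$$

for every $z$. The ratio $(\sqrt{1+\tau^2}-1)/\tau$ is increasing in $\tau$. After enlarging $C$, the factor therefore exceeds one for every $\tau>\tau_0$, and every nonzero orbit diverges. ∎
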